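# How coarse must coarse decision making be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many categories a decision maker can use without overfitting $t$ i.i.d. observations, in the model of Al-Najjar and Pai with finitely many outcomes and actions. For every payoff function, and every fixed tolerance below the largest payoff gap between two actions, the answer is $\rho t-\beta\sqrt t+o(\sqrt t)$. Both coefficients come from a linear program about a single category with Poisson data. A finite-sample version holds with absolute constants. If no action is dominant and the tolerance is below the no-data minimax regret, we also find the number of categories compatible with a given loss in expected payoff. It is determined to within $O(1)$ for the frequentist procedure, and to within $O(\sqrt t)$ for the best of all procedures.

*JEL classification:* C44; D81

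*Keywords:* Categorization; Overfitting; Statistical learning; Minimax regret; Poisson approximation

## 1. Introduction

People often sort situations into a few categories and treat everything within a category alike. Al-Najjar and Pai [1] trace this behavior to scarce data: someone who distinguishes too many cases cannot trust the sample performance of her rules. Their main result, Proposition 1 in [1], bounds the number of categories she can use with $t$ observations when sample and true performance may differ by at most $\epsilon$. It excludes more than order $\epsilon t$ categories and guarantees order $\epsilon\sqrt t$.

Standard learning theory closes this gap up to constant factors, at order $\epsilon^2t$ for small $\epsilon$. To our knowledge, exact constants are available only for special losses, chiefly when the data per category grow without bound (Section 5.1).

This paper computes the number itself, for an arbitrary payoff function on finite sets of outcomes and actions. We call it the decision maker's *capacity*. At a fixed tolerance, a typical category receives a bounded number of observations however large the sample is, so the worst environment is built from categories with approximately Poisson data. Finding it amounts to dividing a fixed amount of probability among the categories that do the most damage.

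Our first result bounds capacity from both sides by the same function $\rho$, at every sample size (Proposition 1). The constants in these bounds do not depend on the number of observables, outcomes or actions.

Second, for a fixed tolerance below the largest payoff gap between actions, capacity equals $\rho t-\beta\sqrt t+o(\sqrt t)$, with a formula for $\beta$ (Proposition 2). The second term is absent in binary forecasting and present in the choice between a safe and a risky action.

Third, when $\epsilon\to0$ and $\epsilon^2t\to\infty$, capacity is asymptotic to $\epsilon^2t/\gamma^2$, where $\gamma$ is a Gaussian width of the payoff function (Corollary 1).

Finally, the criterion in [1] is only an upper bound on the payoff lost to overfitting, so violating it need not be costly. Proposition 3 finds capacity under the payoff loss itself, both for the frequentist procedure and for the best possible one. It assumes that no action is dominant and that the tolerance cannot be met without data.

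## 2. The setting

We follow [1]. There are finite sets of observables $X$, outcomes $Y$ and actions $A$, and a payoff function $u:Y\times A\to\mathbb R$. A decision rule is a map $f:X\to A$. An environment is a distribution $P$ on $X\times Y$, and $E_Pf=E_Pu(y,f(x))$. The decision maker does not know $P$. She sees a sample $s^t$ of $t$ independent draws from it, with empirical distribution $\nu(s^t)$.

Write $u_a=u(\cdot,a)\in\mathbb R^Y$, and let

$$M=\max u-\min u,\qquad r=\max_{y,a,a'}\,[u(y,a)-u(y,a')].$$

We assume throughout that $r>0$, since otherwise actions are irrelevant. For $z\in\mathbb R^Y$, put $|z|=\sum_y|z_y|$ and

$$h(z)=\max_{a\in A}u_a\cdot z .$$

The unit vectors of $\mathbb R^Y$ are denoted $e_y$.

**Example 1** *(Forecasting).* Here $A=Y$, and the payoff is 1 if $a=y$ and 0 otherwise.

**Example 2** *(A safe and a risky action).* Here $Y=\{-1,1\}$, $A=\{0,1\}$ and $u(y,a)=ay$.

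## 3. The decision procedure

The decision maker first commits to a frame, which is a set $\mathcal F$ of rules. A *procedure* then selects a rule $\hat f\in\mathcal F$ from the sample, possibly at random. The *frequentist procedure* maximizes $E_{\nu(s^t)}f$ over $\mathcal F$, breaking ties uniformly at random.

There are two measures of overfitting. The *discrepancy* of the frame is

$$\Delta_t(\mathcal F)=\sup_P\int\max_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|\,dP^t. \tag{1}$$

The *overfit* of a procedure is

$$\sup_P\ \mathbb E\Big[\max_{f\in\mathcal F}E_Pf-E_P\hat f\Big]. \tag{2}$$

The frequentist procedure has overfit at most $2\Delta_t(\mathcal F)$ [1, Observation 1]. The main result of [1] concerns (1), and so do ours until Section 4.4.

## 4. Categorization

### 4.1. A formal model of capacity

A map $\kappa$ from $X$ onto $\{1,\dots,K\}$ defines the categorization frame $\mathcal F_\kappa$, consisting of the rules that depend on $x$ only through $\kappa(x)$. Its discrepancy depends on $X$ and $\kappa$ only through $K$, so we write it as $D_t(K)$, defined for every $K\ge1$. It is nondecreasing in $K$, because a category may have probability zero.

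**Definition 1.** *Capacity* is $K^*(t,\epsilon)=\sup\{K: D_t(K)\le\epsilon\}$, or zero if no such $K$ exists.

Capacity can therefore serve as both of the functions $k^-$ and $k^+$ of [1].

Now consider one category in isolation. Its *type* is a vector $\lambda\in\Lambda=\mathbb R_+^Y$ that lists the expected number of observations of each outcome, and its *size* is $|\lambda|$. Let $\Pi_\lambda$ have independent Poisson coordinates with means $\lambda_y$. The expected largest overestimate and underestimate of an action's payoff in this category are

$$\psi_+(\lambda)=\mathbb E\,h(\Pi_\lambda-\lambda),\qquad \psi_-(\lambda)=\mathbb E\,h(\lambda-\Pi_\lambda).$$

For $\psi:\Lambda\to\mathbb R_+$, define

$$b_\psi(\alpha)=\sup_{\lambda\in\Lambda}\,[\psi(\lambda)-\alpha|\lambda|],\qquad \rho_\psi(\epsilon)=\sup_{0<\alpha<\epsilon}\frac{\epsilon-\alpha}{b_\psi(\alpha)}. \tag{3}$$

For $0<\epsilon<r$, let $\rho_\pm=\rho_{\psi_\pm}$ and

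$$\rho(\epsilon)=\min\{\rho_+(\epsilon),\rho_-(\epsilon)\}.$$

Set $\rho=0$ on $(-\infty,0]$ and $\rho=\infty$ on $[r,\infty)$.

Lemma 1 in Appendix B shows that $\rho$ is positive, finite and locally Lipschitz on $(0,r)$. It also shows that $\rho_\pm$ is the value of a linear program over measures on $\Lambda$:

$$\rho_\pm(\epsilon)=\min\Big\{\mu(\Lambda):\int|\lambda|\,d\mu\le1,\ \int\psi_\pm\,d\mu\ge\epsilon\Big\}. \tag{4}$$

Here $t\mu$ counts the categories of each type. The program seeks the fewest categories that produce an error of $\epsilon$ with the available data. Some solution uses at most two types.

### 4.2. How many categories can be used?

**Proposition 1.** *Let $t\ge1$ and $0<\epsilon<r$.*

1. *Sufficiency: $\Delta_t(\mathcal F_\kappa)\le\epsilon$ for every $\kappa$ with*
$$K\le t\,\rho\Big(\epsilon-\frac M{\sqrt t}\Big).$$
2. *Necessity: if $\Delta_t(\mathcal F_\kappa)\le\epsilon$, then*
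$$K\le t\,\rho\Big(\epsilon+\frac M{2\sqrt t}\Big)+1.$$

*In particular, $K^*(t,\epsilon)=\rho(\epsilon)t+O(\sqrt t)$ for fixed $u$ and $\epsilon$.*

All proofs are in Appendix B.

#### 4.2.1. How does capacity grow with data?

The discrepancy is the expected maximum of two random errors, the largest overestimate and the largest underestimate. If one environment makes both as large as possible on average, their fluctuations add a term of order $t^{-1/2}$.

To describe this term, fix $\epsilon$ and write $\rho=\rho(\epsilon)$. Let $\mathcal M$ be the set of measures on $\Lambda$ with

$$\mu(\Lambda)=\rho,\qquad\int|\lambda|\,d\mu=1,\qquad\int\psi_+\,d\mu=\int\psi_-\,d\mu=\epsilon.$$

Put $w_\lambda=\tfrac12[h(\Pi_\lambda-\lambda)-h(\lambda-\Pi_\lambda)]$ and

$$\sigma^2(\mu)=\min_{c\in\mathbb R}\int\operatorname{Var}\big(w_\lambda-c|\Pi_\lambda|\big)\,d\mu. \tag{5}$$

Let $\alpha_\pm$ attain the supremum that defines $\rho_\pm(\epsilon)$, and let $b_\pm=b_{\psi_\pm}(\alpha_\pm)$. These numbers are unique when $\mathcal M$ is nonempty.

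**Proposition 2.** *Fix $u$ and $0<\epsilon<r$, and let $t\to\infty$.*

1. *If $\mathcal M$ is empty, then $K^*(t,\epsilon)=\rho t+O(1)$.*
2. *Otherwise, let $\sigma=\max_{\mu\in\mathcal M}\sigma(\mu)$ and let $Z$ be standard normal. Then*
$$K^*(t,\epsilon)=\rho t-\beta\sqrt t+o(\sqrt t),$$
*where $\beta\ge0$ is the unique solution of*
$$\mathbb E\max\{\sigma Z-\beta b_+,\ -\sigma Z-\beta b_-\}=0. \tag{6}$$

When $b_+=b_-=b$, equation (6) gives $\beta=\sqrt{2/\pi}\,\sigma/b$.

**Example** *(Examples 1 and 2 revisited).* Adding $(1-y)/2$ to the payoff in Example 2 turns it into binary forecasting. In both problems,

$$\psi_+(\lambda)=\psi_-(\lambda)=\tfrac12\mathbb E\big|(\Pi_\lambda-\lambda)\cdot(e_1-e_{-1})\big|,$$

so they share $\rho$ and $b$.

In binary forecasting, the largest overestimate equals the largest underestimate in every sample. Lemma 2 then gives $K^*=\rho t+O(1)$.

In Example 2, $\operatorname{Var}w_\lambda=|\lambda|/4$ and $\operatorname{Cov}(w_\lambda,|\Pi_\lambda|)=(\lambda_1-\lambda_{-1})/2$. Averaging a solution of (4) with its mirror image makes the covariance integrate to zero. Hence $\sigma=1/2$ and

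$$K^*=\rho t-\frac{\sqrt t}{b\sqrt{2\pi}}+o(\sqrt t).$$

The order of the error in Proposition 1 therefore cannot be improved.

#### 4.2.2. How does capacity vary with tolerance?

Let $(Z_y)_{y\in Y}$ be independent standard normals, and define

$$\gamma=\max_{q\in\Delta(Y)}\ \mathbb E\max_{a\in A}\sum_y u(y,a)\sqrt{q_y}\,Z_y,$$

where $\Delta(Y)$ is the set of distributions on $Y$.

**Corollary 1.** *For $0<\epsilon<r$,*

$$\Big|\frac{\epsilon^2}{\rho(\epsilon)}-\gamma^2\Big|\le2M|Y|\,\epsilon.$$

*Hence, for fixed $u$, $K^*(t,\epsilon)\sim\epsilon^2t/\gamma^2$ whenever $\epsilon\to0$ and $\epsilon^2t\to\infty$.*

Taking $q$ to be a point mass gives $\gamma\ge r/\sqrt{2\pi}$. Equality holds when there are two actions, so capacity is then asymptotic to $2\pi\epsilon^2t/r^2$.

In forecasting with any number of outcomes, $\gamma^2\le\max_q\mathbb E\sum_yq_y(Z_y^+)^2=1/2$. The constant $1/\gamma^2$ thus stays between $2$ and $2\pi$, whereas the guarantee in [1] deteriorates like $1/|Y|$.

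### 4.3. Capacity and the stakes

Multiplying payoffs by $\theta>0$ replaces $K^*(t,\epsilon)$ by $K^*(t,\epsilon/\theta)$. Proposition 2 of [1] observes this scaling for an upper bound that is roughly proportional to $1/\theta$. In the range of Corollary 1, capacity itself is asymptotic to $\epsilon^2t/(\theta\gamma)^2$. Doubling the stakes divides the number of categories by about four.

### 4.4. Can a better procedure use finer categories?

We now replace (1) by (2). Let $K^{\rm F}(t,\epsilon)$ be the largest number of categories for which the frequentist procedure has overfit at most $\epsilon$. Let $K^{\rm mm}(t,\epsilon)$ be the largest number for which some procedure does.

The loss from action $a$ in a category of type $\lambda$ is

$$\ell(\lambda,a)=h(\lambda)-u_a\cdot\lambda\in[0,r|\lambda|],$$

extended linearly to mixed actions. The minimax regret without data is $r_0=\min_{p\in\Delta(A)}\max_y\ell(e_y,p)$. It is positive exactly when no action is *dominant*, that is, optimal at every outcome.

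A *local rule* $\delta$ assigns a mixed action to each vector $n$ of outcome counts. Write

$$\psi_\delta(\lambda)=\mathbb E\,\ell(\lambda,\delta(\Pi_\lambda)).$$

The frequentist procedure applies the local rule $\delta_{\rm F}$ that randomizes uniformly over the maximizers of $u_a\cdot n$. Put $\psi_{\rm F}=\psi_{\delta_{\rm F}}$ and $\rho_{\rm F}=\rho_{\psi_{\rm F}}$, and define

$$b_{\rm mm}(\alpha)=\inf_\delta b_{\psi_\delta}(\alpha),\qquad\rho_{\rm mm}(\epsilon)=\sup_{0<\alpha<\epsilon}\frac{\epsilon-\alpha}{b_{\rm mm}(\alpha)}.$$

**Proposition 3.** *Suppose no action is dominant. Fix $0<\epsilon<r_0$ and let $t\to\infty$.*

1. *$K^{\rm F}(t,\epsilon)=\rho_{\rm F}(\epsilon)t+O(1)$.*
2. *$K^{\rm mm}(t,\epsilon)=\rho_{\rm mm}(\epsilon)t+O(\sqrt t)$. A procedure that applies one local rule in every category attains this number to within $O(\sqrt t)$.*

*Both coefficients are positive and finite, and both are of exact order $\epsilon^2$ as $\epsilon\to0$.*

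Coarseness is thus necessary for every procedure, Bayesian ones included. Pooling information across categories adds at most $O(\sqrt t)$ categories.

The choice of criterion matters at first order, however. In binary forecasting, Proposition 3 and the asymptotic formula of Kontorovich and Pinelis [9] give $\rho_{\rm mm}(\epsilon)\sim\epsilon^2/c_\infty^2$ as $\epsilon\to0$, where $c_\infty=0.16997\ldots$. This is about 5.5 times the value $2\pi\epsilon^2$ allowed by the discrepancy.

## 5. Discussion and conclusion

The number of categories that data can support is governed by a problem about one category. The coefficients are given by optimization problems, and we do not claim closed forms at a general tolerance. The remainder terms in Propositions 2 and 3 depend on $u$ and $\epsilon$. We do not know whether the error $O(\sqrt t)$ for the best procedure can be reduced.

### 5.1. Literatures on categorization and overfitting

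*Rates in learning theory:* For binary forecasting, the order $\sqrt{K/t}$ of both (1) and (2) is classical; see Devroye et al. [2]. Mathiasen et al. [12] obtain optimal risk bounds for general binary classes, up to universal constants. We claim no novelty for the order $\epsilon^2t$.

*Exact constants:* The closest result to Proposition 3 is due to Kontorovich and Pinelis [9]. For binary forecasting, they express the minimax overfit as a maximum over all environments and show that it is asymptotic to $c_\infty\sqrt{K/t}$ as $t/K\to\infty$. Kamath et al. [8] find the exact constant for estimating a distribution on a fixed alphabet in $\ell_1$. Han et al. [7] treat alphabets proportional to the sample size, up to constant factors. Our results allow any finite payoff function and are sharp when $t/K$ stays bounded.

*Histogram classifiers:* Nedelko [15] studies the largest bias of the empirical risk in binary forecasting with $K$ cells. He uses a sum over cells, a Poisson approximation and a concave envelope, with one step justified numerically. This is the closest antecedent of (4).

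*Economics:* Mohlin [13] studies optimal categorization for a given distribution under squared error. Manski [11] and Stoye [17] study minimax regret treatment choice with covariates.

*Techniques:* Product priors with a moment constraint are used by Donoho and Johnstone [3], and product priors for Poisson samples by Han et al. [7]. Lemma 3 is a variant of the central limit theorem for multinomial sums of Morris [14], proved by de-Poissonization in the spirit of Penrose [16]. Binomial-to-Poisson density ratios are studied by Dümbgen et al. [4]. Lemma 4 uses Le Cam's two-point method.

## Appendix A. Probabilistic tools

Besides textbook limit theorems and martingale inequalities, we use three published results.

**Theorem 1** (Mecke identity and Poincaré inequality; see [10]). *Let $\Pi$ have finitely many independent Poisson coordinates with means $\lambda_i$. Let $F$ have bounded increments $\partial_iF(n)=F(n+e_i)-F(n)$. Then*

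$$\operatorname{Cov}(F(\Pi),\Pi_i)=\lambda_i\,\mathbb E\,\partial_iF(\Pi),\qquad\operatorname{Var}F(\Pi)\le\sum_i\lambda_i\,\mathbb E(\partial_iF(\Pi))^2.$$

**Theorem 2** (Goldstein [6]). *Let $\xi_1,\dots,\xi_n$ be independent and centered, with total variance $v>0$. Their sum can be coupled with a standard normal $Z$ so that*

$$\mathbb E\Big|\sum_i\xi_i-\sqrt v\,Z\Big|\le\frac1v\sum_i\mathbb E|\xi_i|^3.$$

Split a Poisson variable with mean $v$ into $n$ independent, identically distributed parts and let $n\to\infty$. It follows that the centered variable can be coupled with $\sqrt v\,Z$ at expected distance at most 1.

**Theorem 3** (Fan [5]). *Let $\mathcal D$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be a convex set. If $F:\mathcal D\times\mathcal Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal D}\sup_{\mathcal Q}F=\sup_{\mathcal Q}\min_{\mathcal D}F$.*

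## Appendix B. Proofs

### B.1. Preliminaries

Subtracting a constant from $u$ changes none of the quantities in the propositions, so assume $|u|\le M/2$. The function $h$ is convex and positively homogeneous, and $|h(z)-h(z')|\le\frac M2|z-z'|$. The letter $C$ denotes constants that may depend on $u$ and $\epsilon$ but not on $t$, $K$ or the environment.

Describe an environment by its *profile* $(\lambda_1,\dots,\lambda_K)$, where $\lambda_{k,y}=tP(\kappa^{-1}(k)\times\{y\})$. Any $K$ types with total size $t$ form a profile. Let $N_k$ be the vector of outcome counts in category $k$, and put

$$S_\pm=\sum_kh\big(\pm(N_k-\lambda_k)\big),\qquad W=\tfrac12(S_+-S_-).$$

Actions are chosen separately in each category, so

$$t\max_{f\in\mathcal F_\kappa}|E_{\nu(s^t)}f-E_Pf|=\max(S_+,S_-)=\tfrac12(S_++S_-)+|W|. \tag{7}$$

Extend the sample to an infinite i.i.d. sequence, and let $T$ be an independent Poisson variable with mean $t$. Define $\tilde S_\pm$ and $\tilde W$ from the first $T$ draws, keeping the $\lambda_k$ fixed. The counts are then independent copies of the $\Pi_{\lambda_k}$.

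Each of $S_+$, $S_-$, $W$ differs from its Poisson version by at most $\frac M2|T-t|$. Also $\mathbb E|T-t|<\sqrt t$, and Theorem 1 gives $\operatorname{Var}\tilde W\le M^2t/4$. Therefore

$$\Big|\mathbb ES_\pm-\sum_k\psi_\pm(\lambda_k)\Big|<\tfrac M2\sqrt t,\qquad\mathbb E(W-\mathbb E\tilde W)^2\le M^2t. \tag{8}$$

Using $\mathbb E|\tilde W|\le|\mathbb E\tilde W|+\frac M2\sqrt t$ in the Poisson version of (7), we also get

$$\mathbb E\max(S_+,S_-)\le\max_\pm\sum_k\psi_\pm(\lambda_k)+M\sqrt t. \tag{9}$$

For $m>0$ we have $|x|-x\le(x-m)^2/(2m)$. Hence $\mathbb E|W|-|\mathbb EW|$ is at most $\operatorname{Var}W/(2|\mathbb EW|)$, and it is also at most $\sqrt{\operatorname{Var}W}$. By (7) and (8),

$$\mathbb E\max(S_+,S_-)\le\max_\pm\mathbb ES_\pm+\min\Big\{M\sqrt t,\ \frac{M^2t}{|\mathbb ES_+-\mathbb ES_-|}\Big\}. \tag{10}$$

Let $g_\pm(\lambda,n)=h(\pm(n-\lambda))$ and $g_{\rm F}(\lambda,n)=\ell(\lambda,\delta_{\rm F}(n))$. If $a$ maximizes $u_a\cdot n$, then

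$$\ell(\lambda,a)=h(\lambda)-h(n)+u_a\cdot(n-\lambda).$$

So each of these three functions satisfies $|g|\le M|n-\lambda|$. Whether $n$ is $\Pi_\lambda$ or the count vector of a category of type $\lambda$, it follows that

$$\big(\mathbb E\,g(\lambda,n)^2\big)^{1/2}\le M\sqrt{|Y|\,|\lambda|}. \tag{11}$$

In both cases $\mathbb Eg\ge0$, by Jensen's inequality for $g_\pm$.

Call $\psi:\Lambda\to\mathbb R_+$ *regular* if it is continuous, unbounded, and at most a constant times $\min\{|\lambda|,\sqrt{|\lambda|}\}$. Let $\bar\epsilon_\psi=\sup_{\lambda\ne0}\psi(\lambda)/|\lambda|$.

The functions $\psi_\pm$ are regular, with $\bar\epsilon_{\psi_\pm}=r$. Indeed, subadditivity gives

$$\psi_\pm(\lambda)\le\sum_y\lambda_y[h(e_y)+h(-e_y)]\le r|\lambda|,$$

and (11) gives the square-root bound. If $y$ attains $r$, then $\psi_\pm(se_y)$ is $r/2$ times the mean absolute deviation of a Poisson variable with mean $s$. This is unbounded in $s$ and equals $rse^{-s}$ for $s\le1$.

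**Lemma 1.** *Let $\psi$ be regular. Then $\rho_\psi$ is positive, finite, convex and nondecreasing on $(0,\bar\epsilon_\psi)$. For $\epsilon$ in this interval, the supremum defining $\rho_\psi=\rho_\psi(\epsilon)$ is attained at some $\alpha\in(0,\epsilon)$. With $b=b_\psi(\alpha)>0$,*

$$\psi(\lambda)\le b+\alpha|\lambda|\ \text{ for all }\lambda,\qquad\rho_\psi b+\alpha=\epsilon. \tag{12}$$

*The set $\mathcal C$ on which the inequality binds is compact and excludes $0$. Moreover:*

*(a) Some measure on at most two points of $\mathcal C$ satisfies $\mu(\Lambda)=\rho_\psi$, $\int|\lambda|\,d\mu=1$ and $\int\psi\,d\mu=\epsilon$.*

*(b) If $\mu(\Lambda)\le\rho_\psi$, $\int|\lambda|\,d\mu\le1$ and $\int\psi\,d\mu\ge\epsilon$, then all three hold with equality and $\mu$ is supported on $\mathcal C$.*

**Proof.** The function $b_\psi$ is finite and convex on $(0,\infty)$ and positive on $(0,\bar\epsilon_\psi)$. It tends to infinity as its argument tends to 0, because $\psi$ is unbounded. This gives attainment and (12). The square-root bound makes $\mathcal C$ compact, and $b>0$ excludes $0$.

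The supremum in (3) can be extended to $0<\alpha<\bar\epsilon_\psi$ without changing its value. So $\rho_\psi$ is a supremum of increasing affine functions of $\epsilon$.

The number $\alpha$ minimizes $\alpha'+\rho_\psi b_\psi(\alpha')$ over $\alpha'>0$. By the envelope theorem, the left and right derivatives of $b_\psi$ at $\alpha$ are $-\max_{\mathcal C}|\lambda|$ and $-\min_{\mathcal C}|\lambda|$. Hence

$$\min_{\mathcal C}|\lambda|\le1/\rho_\psi\le\max_{\mathcal C}|\lambda|.$$

Weighting two points that attain these extremes proves (a). Integrating (12) proves (b). □

**Lemma 2.** *Let $g$ be $g_+$, $g_-$ or $g_{\rm F}$, and let $\psi(\lambda)=\mathbb Eg(\lambda,\Pi_\lambda)$.*

*(a) For each $L$ there is $C_L$ such that $|\mathbb Eg(\lambda_k,N_k)-\psi(\lambda_k)|\le C_L|\lambda_k|/t$ whenever $|\lambda_k|\le L$.*

*Suppose also that $\psi$ is regular and $0<\epsilon<\bar\epsilon_\psi$, and take $\alpha,b$ from Lemma 1.*

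*(b) Every profile satisfies $\sum_k\mathbb Eg(\lambda_k,N_k)\le\epsilon t+b(K-\rho_\psi t)+C$.*

*(c) For all large $t$, some profile with $K\le\rho_\psi t+C$ satisfies $\sum_k\mathbb Eg(\lambda_k,N_k)>\epsilon t$.*

**Proof.** (a) Bernoulli and Poisson variables with mean $p$ can be coupled at expected distance $2(e^{-p}-1+p)\le p^2$. Do this for each of the $t$ draws, with $p=|\lambda_k|/t$, and assign outcomes from a common i.i.d. sequence. This yields

$$\mathbb E|N_k-\Pi_{\lambda_k}|\le|\lambda_k|^2/t.$$

The claim follows because $g_\pm$ is Lipschitz in $n$ and $0\le g_{\rm F}\le r|\lambda|$.

(b) Take $L=M^2|Y|/\alpha^2$. A category larger than $L$ contributes at most $\alpha|\lambda_k|$, by (11). Any other contributes at most $b+\alpha|\lambda_k|+C_L|\lambda_k|/t$. Sum over $k$ and use (12).

(c) Fix $\epsilon_1\in(\epsilon,\bar\epsilon_\psi)$. For $\epsilon'\in[\epsilon,\epsilon_1]$, the multiplier $\alpha'$ of Lemma 1 satisfies $b_\psi(\alpha')\le\epsilon_1/\rho_\psi(\epsilon)$. It is therefore bounded away from zero, and the corresponding sets $\mathcal C$ are uniformly bounded.

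Let the measure of Lemma 1(a) at $\epsilon'$ have atoms $\lambda^j$ and weights $m_j$. Use $\lfloor tm_j\rfloor$ categories of type $\lambda^j$, and put the remaining size in one further category. By (a), the sum is at least $\epsilon't-C_1$, with $C_1$ independent of $\epsilon'$.

Take $\epsilon'=\epsilon+(C_1+1)/t$. The number of categories is at most $t\rho_\psi(\epsilon')+1$. This is $t\rho_\psi(\epsilon)+O(1)$, since a finite convex function is locally Lipschitz. □

### B.2. Proposition 1

**Proof of Proposition 1.** For part 1, let $\epsilon'=\epsilon-M/\sqrt t$. There is nothing to prove unless $\epsilon'>0$. If $K\le t\rho(\epsilon')$, then (12) at $\epsilon'$ gives $\sum_k\psi_\pm(\lambda_k)\le\epsilon't$ for both signs and every profile. Now apply (7) and (9).

For part 2, let $\epsilon'=\epsilon+M/(2\sqrt t)$, which we may assume is less than $r$. We first note that

$$\psi_\pm(s\lambda)\ge s\,\psi_\pm(\lambda)\qquad\text{for }0\le s\le1.$$

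To see this, obtain $\Pi_{s\lambda}$ by retaining each observation of $\Pi_\lambda$ with probability $s$. Then $\mathbb E[\Pi_{s\lambda}\mid\Pi_\lambda]=s\Pi_\lambda$, and Jensen's inequality applies.

Choose a sign that attains $\rho(\epsilon')$, and take the atoms $\lambda^j$ and weights $m_j$ of Lemma 1(a). For each $j$, use $\lfloor tm_j\rfloor$ categories of type $\lambda^j$. If the fractional part $s_j$ of $tm_j$ is positive, add one category of type $s_j\lambda^j$.

This profile has total size $t$ and $K'<t\rho(\epsilon')+2$ categories. For the chosen sign, $\sum_k\psi_\pm(\lambda_k)\ge\epsilon't$. The strict inequality in (8) gives $D_t(K')>\epsilon$, so $K^*\le K'-1$.

The last assertion follows because $\rho$ is locally Lipschitz on $(0,r)$. □

### B.3. Proposition 2

Associate with a profile the measure $\mu_t$ that puts mass $1/t$ on each $\lambda_k$. It has total mass $K/t$, and $\int|\lambda|\,d\mu_t=1$.

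**Lemma 3.** *Suppose $\mu_t$ converges weakly to a compactly supported measure $\mu$ with $\int|\lambda|\,d\mu=1$. Then*

$$\mathbb E\max(S_+,S_-)=\mathbb E\max\big\{\mathbb ES_++\sigma(\mu)\sqrt t\,Z,\ \mathbb ES_--\sigma(\mu)\sqrt t\,Z\big\}+o(\sqrt t).$$

**Proof.** Choose $L$ such that $\mu$ is supported in $\{|\lambda|<L\}$. Call a category *large* if its size exceeds $L$, and *small* otherwise. The large categories have total size $o(t)$.

The minimum in (5) is attained at $c=\int\operatorname{Cov}(w_\lambda,|\Pi_\lambda|)\,d\mu$. Theorem 1 gives $|c|\le M/2$.

Let the draws arrive according to a unit-rate Poisson process $T(s)$. Let $W(s)$ be the value of $W$ computed from the draws that have arrived by time $s$, with the $\lambda_k$ fixed. Put $U(s)=W(s)-cT(s)$. If $\tau$ is the time of the $t$th arrival, then $W=U(\tau)+ct$.

The variable $U(t)$ is a sum of independent terms distributed as $w_{\lambda_k}-c|\Pi_{\lambda_k}|$. By Theorem 1, the large categories contribute variance $o(t)$. There are $O(t)$ small categories, with uniformly bounded third moments and total variance $t\sigma^2(\mu)+o(t)$. Lyapunov's theorem, or Chebyshev's inequality if $\sigma(\mu)=0$, gives

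$$\frac{U(t)-\mathbb EU(t)}{\sqrt t}\ \Rightarrow\ \sigma(\mu)Z. \tag{13}$$

We next show that $(U(\tau)-U(t))/\sqrt t\to0$ in probability. Since $(\tau-t)/\sqrt t$ is bounded in probability, it suffices to control the oscillation of $U$ on $J=[t-B\sqrt t,t+B\sqrt t]$ for each fixed $B$.

Let $d_{k,y}(s)\in[-M/2,M/2]$ be the change in $W(s)$ that one more observation of $(k,y)$ would cause. It depends only on the counts in category $k$. Put

$$H(s)=\frac1t\sum_{k,y}\lambda_{k,y}\,d_{k,y}(s).$$

Then $U(s)-\int_0^s(H(v)-c)\,dv$ is a martingale whose variance grows at rate at most $M^2$. By Doob's inequality, its oscillation on $J$ is of order $t^{1/4}$ in probability.

For the integral, it is enough to show that $\sup_{s\in J}\mathbb E|H(s)-c|\to0$. This follows from three observations.

- The large categories contribute $o(1)$ to $H(s)$, uniformly in $s$.
- A small category receives an observation between times $s\in J$ and $t$ with probability at most $LB/\sqrt t$. Replacing $s$ by $t$ thus changes the contribution of the small categories by $O(t^{-1/2})$ in mean absolute value.
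- At time $t$, the small categories contribute $O(t)$ independent terms, each $O(1/t)$. By Theorem 1, their sum has mean $\int_{|\lambda|\le L}\operatorname{Cov}(w_\lambda,|\Pi_\lambda|)\,d\mu_t$, which tends to $c$.

Since $\mathbb EU(t)+ct=\mathbb E\tilde W$, we conclude from (13) that $(W-\mathbb E\tilde W)/\sqrt t\Rightarrow\sigma(\mu)Z$. Second moments are bounded by (8). Hence $\mathbb EW-\mathbb E\tilde W=o(\sqrt t)$, and expectations of 1-Lipschitz functions converge uniformly over such functions. In particular,

$$\mathbb E|W|=\mathbb E\big|\mathbb EW+\sigma(\mu)\sqrt t\,Z\big|+o(\sqrt t).$$

Substituting in (7) proves the lemma. □

**Proof of Proposition 2.** Measures with bounded mass and $\int|\lambda|\,d\mu\le1$ form a weakly compact set. On this set $\int\psi_\pm\,d\mu$ is continuous, because $\psi_\pm=O(\sqrt{|\lambda|})$. If $\mu(\Lambda)=\rho$ as well, then (12) gives $\int\psi_\pm\,d\mu\le\epsilon$. By Lemma 1(b), equality for both signs implies $\mu\in\mathcal M$.

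*Part 1.* Lemma 2(c) gives $K^*\le\rho t+O(1)$.

For the reverse inequality, compactness and $\mathcal M=\emptyset$ yield $\eta>0$ such that $\min_\pm\int\psi_\pm\,d\mu\le\epsilon-3\eta$ whenever $\mu(\Lambda)=\rho$ and $\int|\lambda|\,d\mu\le1$. For any profile with $K\le\rho t$, this applies to $\mu_t$ after adding mass at $0$. By (8), all such profiles satisfy $\min_\pm\mathbb ES_\pm\le(\epsilon-2\eta)t$ once $t$ is large.

If also $\max_\pm\mathbb ES_\pm\le(\epsilon-\eta)t$, then (10) gives $\mathbb E\max(S_+,S_-)\le\epsilon t$ for large $t$. Otherwise the two means differ by at least $\eta t$. Then (10) and Lemma 2(b) give

$$\mathbb E\max(S_+,S_-)\le\epsilon t-\min(b_+,b_-)(\rho t-K)+C.$$

Thus $K^*\ge\rho t-O(1)$.

*Part 2.* By Lemma 1(b), $\rho_+=\rho_-=\rho$, and every member of $\mathcal M$ is supported on the compact set $\mathcal C_+\cap\mathcal C_-$ where both inequalities (12) bind. So $\mathcal M$ is compact and $\sigma$ is attained.

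Fix $x\in\mathbb R$, and put

$$K_t=\lfloor\rho t-x\sqrt t\rfloor,\qquad\Gamma(x)=\mathbb E\max\{\sigma Z-xb_+,\ -\sigma Z-xb_-\}.$$

We claim that

$$\sqrt t\,\big(D_t(K_t)-\epsilon\big)\to\Gamma(x). \tag{14}$$

The function $\Gamma$ is continuous and strictly decreasing, with $\Gamma(0)\ge0$ and $\Gamma(x)\to-\infty$ as $x\to\infty$. So (14) proves the proposition.

*Upper bound in (14).* Take profiles that attain $D_t(K_t)$. Lemma 2(b) gives

$$\mathbb ES_\pm\le\epsilon t-xb_\pm\sqrt t+O(1). \tag{15}$$

Every subsequence has a further subsequence along which $\mu_t$ converges to some $\mu$ of mass $\rho$. By (8), $\mathbb ES_\pm/t$ converges along it to $I_\pm=\int\psi_\pm\,d\mu\le\epsilon$. There are three cases.

- If $I_+=I_-<\epsilon$, then (10) shows that the left side of (14) tends to $-\infty$.
- If $I_+\ne I_-$, then (10) and (15) bound its limit superior by $\max_\pm(-xb_\pm)$. This is at most $\Gamma(x)$ by Jensen's inequality.
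- If $I_+=I_-=\epsilon$, then $\mu\in\mathcal M$. Lemma 3 and (15) bound the limit superior by $\Gamma(x)$ with $\sigma(\mu)$ in place of $\sigma$. That expression is even and convex in $\sigma(\mu)$, so it is at most $\Gamma(x)$.

*Lower bound in (14).* Choose $\mu\in\mathcal M$ attaining $\sigma$. By Carathéodory's theorem, we may take it to have finitely many atoms $\lambda^j\in\mathcal C_+\cap\mathcal C_-$, with weights $m_j$. This is because only its mass and the integrals of $|\lambda|$, $\operatorname{Var}w_\lambda$ and $\operatorname{Cov}(w_\lambda,|\Pi_\lambda|)$ need to be preserved.

Fix an atom $\lambda$ and a sign, and let $a(n)$ attain $h(\pm(n-\lambda))$. The function

$$\phi(s)=\mathbb E\big[\pm u_{a(\Pi_{s\lambda})}\cdot(\Pi_{s\lambda}-s\lambda)\big]$$

is analytic for $s>0$. It satisfies

$$\phi(s)\le\psi_\pm(s\lambda)\le b_\pm+\alpha_\pm s|\lambda|,$$

with equality at $s=1$. Therefore $\phi'(1)=\alpha_\pm|\lambda|$, which shows that $\alpha_\pm$ is unique. It also follows that

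$$\psi_\pm(s\lambda)\ge b_\pm+\alpha_\pm s|\lambda|-O\big((s-1)^2\big). \tag{16}$$

Use $n_j=\lfloor K_tm_j/\rho\rfloor$ categories of type $s\lambda^j$, where

$$s=\frac t{\sum_jn_j|\lambda^j|}=1+O(t^{-1/2}).$$

Give the remaining $O(1)$ categories type $0$. By (16) and Lemma 2(a), for both signs,

$$\mathbb ES_\pm\ge K_tb_\pm+\alpha_\pm t-O(1)=\epsilon t-xb_\pm\sqrt t-O(1).$$

Since $\mu_t\to\mu$, Lemma 3 completes the proof of (14). □

### B.4. Corollary 1

**Proof of Corollary 1.** Apply the consequence of Theorem 2 to each coordinate of $\Pi_\lambda$. It shows that $\psi_\pm(\lambda)$ is within $c=M|Y|/2$ of $\mathbb Eh\big((\sqrt{\lambda_y}Z_y)_y\big)$. The maximum of the latter over types of size $s$ is $\gamma\sqrt s$. Hence

$$\Big|b_{\psi_\pm}(\alpha)-\frac{\gamma^2}{4\alpha}\Big|\le c.$$

Taking $\alpha=\epsilon/2$ in (3) gives $\epsilon^2/\rho_\pm\le\gamma^2+2c\epsilon$. For every $\alpha\in(0,\epsilon)$ we have $\epsilon^2\ge4\alpha(\epsilon-\alpha)$, so

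$$\frac{\epsilon^2\,b_{\psi_\pm}(\alpha)}{\epsilon-\alpha}\ge4\alpha\,b_{\psi_\pm}(\alpha)\ge\gamma^2-4c\epsilon.$$

This proves the inequality. The asymptotic formula follows from Proposition 1, because $M/\sqrt t=o(\epsilon)$. □

### B.5. Proposition 3

Assume from now on that no action is dominant and $0<\epsilon<r_0$. If a procedure takes action $a_k$ in category $k$, the bracket in (2) equals $t^{-1}\sum_k\ell(\lambda_k,a_k)$. For lower bounds on overfit we use environments that give positive probability to at most one observable in each category, so observing $x$ reveals only $\kappa(x)$.

**Lemma 4.** *Every $\psi_\delta$ is unbounded, and $b_{\rm mm}(\alpha)$ is of exact order $1/\alpha$ as $\alpha\to0$. Also, for each $s>0$ there is a distribution $Q_s$ on types of size $s$ such that $\int\psi_\delta\,dQ_s\ge se^{-s}r_0$ for every $\delta$.*

**Proof.** There is a strictly positive vector $q$ at which two distinct payoff vectors $u_a$ and $u_{a'}$ both attain $h(q)$. Otherwise the maximizing vector would be locally constant on the positive orthant, hence constant, and would belong to a dominant action.

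Put $v=u_a-u_{a'}$ and $\lambda^\pm=sq\pm\sqrt s\,v$, with $s$ large. Every action $a''$ satisfies

$$\ell(\lambda^+,a'')+\ell(\lambda^-,a'')\ge u_a\cdot\lambda^++u_{a'}\cdot\lambda^--2s\,h(q)=\sqrt s\,(v\cdot v).$$

As $s\to\infty$, the Hellinger affinity between the laws of $\Pi_{\lambda^+}$ and $\Pi_{\lambda^-}$ tends to $\exp(-\frac12\sum_yv_y^2/q_y)>0$. The overlap $\sum_n\min\{\mathbb P(\Pi_{\lambda^+}=n),\mathbb P(\Pi_{\lambda^-}=n)\}$ is at least half the squared affinity. So for some $c>0$, all large $s$ and all $\delta$,

$$\psi_\delta(\lambda^+)+\psi_\delta(\lambda^-)\ge2c\sqrt s.$$

This proves unboundedness and gives $b_{\rm mm}(\alpha)\ge c\sqrt s-\alpha s|q|$. Taking $s$ proportional to $\alpha^{-2}$ gives a lower bound of order $1/\alpha$. Conversely, (11) gives

$$b_{\rm mm}(\alpha)\le b_{\psi_{\rm F}}(\alpha)\le\frac{M^2|Y|}{4\alpha}.$$

Finally, the finite minimax theorem provides a distribution of $y$ under which every action has expected loss $\ell(e_y,a)$ at least $r_0$. Let $Q_s$ be the law of $se_y$. With probability $e^{-s}$, independently of $y$, the category receives no data. □

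It follows that $\psi_{\rm F}$ is regular with $\bar\epsilon_{\psi_{\rm F}}\ge r_0$, and that $b_{\rm mm}>0$ on $(0,r_0)$.

Local rules form a compact convex set in the product topology, and $\psi_\delta(\lambda)$ is continuous and affine in $\delta$. So the infimum defining $b_{\rm mm}$ is attained, and $b_{\rm mm}$ is convex. As in Lemma 1, the supremum defining $\rho_{\rm mm}=\rho_{\rm mm}(\epsilon)$ is attained at some $\alpha\in(0,\epsilon)$. Fix this $\alpha$, put $b=b_{\rm mm}(\alpha)$, and fix a minimizing rule $\delta$. Then

$$\psi_\delta(\lambda)\le b+\alpha|\lambda|,\qquad\epsilon=\rho_{\rm mm}b+\alpha\le\rho_{\rm mm}b_{\rm mm}(\alpha')+\alpha'\quad\text{for all }\alpha'>0. \tag{17}$$

**Lemma 5.** *There is a distribution $Q$ on $\Lambda$ with $\int|\lambda|\,dQ=1/\rho_{\rm mm}$ and $\int|\lambda|^2\,dQ<\infty$ such that $\int\psi_{\delta'}\,dQ\ge\epsilon/\rho_{\rm mm}$ for every local rule $\delta'$.*

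**Proof.** Put $m=1/\rho_{\rm mm}$. For a given $\delta'$, let $F(m')$ be the supremum of $\int\psi_{\delta'}\,dQ$ over finitely supported distributions with mean size at most $m'$. The function $F$ is finite, concave, nondecreasing and unbounded. It therefore has a supergradient $\alpha'>0$ at $m$, and

$$\psi_{\delta'}(\lambda)\le F(m)+\alpha'(|\lambda|-m).$$

Together with (17), this gives $F(m)\ge b_{\rm mm}(\alpha')+\alpha'm\ge\epsilon m$. By Theorem 3, there are finitely supported distributions $Q^j$ with mean sizes $m_j\le m$ such that

$$\int\psi_{\delta'}\,dQ^j\ge\epsilon m-1/j\qquad\text{for all }\delta'. \tag{18}$$

To control their tails, take $0<\eta\le1/2$ and $s=1-\eta$. Let $\delta_\eta$ follow $\delta(n)$ with probability $s^{|n|}$, and $\delta_{\rm F}(n)$ otherwise. Write $z=|\lambda|$.

We have $s^{|n|}\,\mathbb P(\Pi_\lambda=n)=e^{-\eta z}\,\mathbb P(\Pi_{s\lambda}=n)$. So the branch that follows $\delta$ contributes to $\psi_{\delta_\eta}(\lambda)$ the amount

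$$e^{-\eta z}\,\frac{\psi_\delta(s\lambda)}s\le b+2b\eta+\alpha z-\frac\alpha2\,z\min(1,\eta z).$$

Here we used (17) and $1-e^{-x}\ge\frac12\min(1,x)$.

Since $1-s^{|n|}\le\min(1,\eta|n|)$, the Cauchy–Schwarz inequality and (11) bound the other branch by

$$M\sqrt{|Y|z}\,\min\big(1,\eta(z+1)\big).$$

For $z\ge\max(1,64M^2|Y|/\alpha^2)$ this is at most $\frac\alpha4z\min(1,\eta z)$. For smaller $z$ it is at most $C\eta$. Thus, with $C$ independent of $\eta$,

$$\psi_{\delta_\eta}(\lambda)\le b+\alpha z-\frac\alpha4\,z\min(1,\eta z)+C\eta.$$

Integrate against $Q^j$, and use (18) and $\epsilon m=b+\alpha m$, to obtain

$$\alpha(m-m_j)+\frac\alpha4\int z\min(1,\eta z)\,dQ^j\le C\eta+\frac1j. \tag{19}$$

Both terms on the left are nonnegative, and $\eta$ is arbitrarily small. Hence $m_j\to m$, and $z$ is uniformly integrable under the $Q^j$.

Let $Q$ be a weak limit point. It has mean size $m$. Each $\psi_{\delta'}$ is continuous and at most $rz$, so (18) passes to the limit. Finally, (19) gives $\int\min(z/\eta,z^2)\,dQ\le4C/\alpha$, and letting $\eta\to0$ bounds the second moment. □

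**Proof of Proposition 3.** Part 1 follows from Lemma 2(b) and (c) with $g=g_{\rm F}$. The final assertion follows from (3), Lemma 4 and its proof, since both $b_{\rm mm}(\alpha)$ and $b_{\psi_{\rm F}}(\alpha)$ are of exact order $1/\alpha$. It remains to prove part 2.

*A procedure that attains the bound.* In a category with counts $n$, follow $\delta(n)$ with probability $\chi(n)=\sqrt{1-|n|/t}$, and $\delta_{\rm F}(n)$ otherwise.

Let $p_j=e^{-j}j^j/j!$, the largest probability that any Poisson law gives to $j$. The sequence $p_j\sqrt j$ is increasing, because $(1+1/j)^{j+1/2}\ge e$. The multinomial law is the Poisson law conditioned on a total of $t$. So for $|n|<t$,

$$\mathbb P(N_k=n)\le\frac{p_{t-|n|}}{p_t}\,\mathbb P(\Pi_{\lambda_k}=n)\le\frac{\mathbb P(\Pi_{\lambda_k}=n)}{\chi(n)}.$$

Also $\chi(n)=0$ when $|n|=t$. The branch that follows $\delta$ therefore contributes an expected loss of at most $\psi_\delta(\lambda_k)\le b+\alpha|\lambda_k|$.

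Since $1-\chi(n)\le|n|/t$, the Cauchy–Schwarz inequality and (11) bound the other branch by

$$\frac1t\,M\sqrt{|Y|}\,|\lambda_k|\sqrt{|\lambda_k|+1}.$$

Summing over categories, $t$ times the overfit is at most

$$Kb+\alpha t+M\sqrt{|Y|(t+1)}.$$

By (17), this is at most $\epsilon t$ when $K\le\rho_{\rm mm}t-M\sqrt{|Y|(t+1)}/b$.

*No procedure does better.* Choose $s>0$ with $c_0=s(e^{-s}r_0-\epsilon)>0$. Draw types independently in two groups:

- $K_1=\lceil\rho_{\rm mm}(t+B_1\sqrt t)\rceil$ types from the distribution $Q$ of Lemma 5;
- $K_0=\lceil B_0\sqrt t\rceil$ types from the distribution $Q_s$ of Lemma 4.

The constants $B_0,B_1>0$ are chosen below. Given the types, draw independent Poisson count vectors $\Pi_k$ with means $\lambda_k$. Let $T=\sum_k|\Pi_k|$, and list the $T$ observations in random order. Conditional on the types and on $T$, they are i.i.d. from the environment proportional to $(\lambda_k)_k$.

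Suppose some procedure has overfit at most $\epsilon$ with $t$ observations and $K_0+K_1$ categories. On the event $T\ge t$, apply it to the first $t$ observations. Its actions satisfy

$$\mathbb E\Big[\mathbf 1_{T\ge t}\sum_k\big(\ell(\lambda_k,a_k)-\epsilon|\lambda_k|\big)\Big]\le0.$$

Given all the counts, the ordering and any randomization, the posterior of $\lambda_k$ depends only on $\Pi_k$. So the independent variables

$$\xi_k=\min_a\mathbb E\big[\ell(\lambda_k,a)-\epsilon|\lambda_k|\ \big|\ \Pi_k\big]$$

satisfy

$$\mathbb E\Big[\mathbf 1_{T\ge t}\sum_k\xi_k\Big]\le0. \tag{20}$$

The minimizing action is a local rule. Hence Lemma 5 gives $\mathbb E\xi_k\ge0$ in the first group, and Lemma 4 gives $\mathbb E\xi_k\ge c_0$ in the second. Also $\mathbb E\xi_k^2\le r^2\,\mathbb E|\lambda_k|^2<\infty$.

For large $t$ we have $K_0+K_1\le2\rho_{\rm mm}t$. Then $\sum_k\xi_k$ and $T$ both have variance at most $C_2t$, with $C_2$ independent of $B_0$ and $B_1$.

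Take $B_1=\sqrt{2C_2}$. Since $\mathbb ET\ge t+B_1\sqrt t$, Chebyshev's inequality gives $\mathbb P(T\ge t)\ge1/2$. The left side of (20) is therefore at least

$$\tfrac12c_0K_0-\sqrt{C_2t},$$

which is positive when $B_0>2\sqrt{C_2}/c_0$. This contradiction shows that $K^{\rm mm}<K_0+K_1=\rho_{\rm mm}t+O(\sqrt t)$. □
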